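\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\nD}{\nabla_{\!\Delta}}
\newcommand{\bX}{\mathbf X}

\title{High frequency intermittency of continuous-time\\ moving average and ARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'evy-driven moving averages, and CARMA processes in particular, can match the spectra of turbulence data. We ask whether they can also match the moments of the increments, $E|Y_\Delta-Y_0|^m=\Delta^{\zeta(m)+o(1)}$, $m\ge2$. The spectral density is taken to be comparable to $(1+|\omega|)^{-\alpha}$, $1<\alpha<3$, and the driving process to be non-Gaussian with all moments finite. For the minimum phase kernel, $\zeta$ is an affine function fixed by $\alpha$ wherever the moments exist. For general causal kernels with exactly the same spectral density we find all possible $\zeta$. They include every scaling function with $\zeta(2)=\alpha-1$ which the power variations of a bounded path can have. If $\alpha<2$, $\zeta(3)\le1$ and the driving process is skewed, Kolmogorov's four-fifths law can be imposed as well. The least order of a CARMA process which reproduces the spectrum and such a $\zeta$, other than the Gaussian one, over a range of scales of ratio $R$ is $R^{d+o(1)}$, where $d=1-\zeta(2)+2\zeta'(2+)$. For the spectrum alone, order $O(\log R)$ suffices.
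\end{abstract}

\section{Introduction}

Let $L$ be a two-sided real L\'evy process with L\'evy measure $\nu$, standardised so that $EL_1=0$ and $EL_1^2=1$. We put $\mu_m:=\int|x|^m\nu(dx)$ and $\kappa_3:=\int x^3\nu(dx)$, and call $L$ non-Gaussian if $\nu\neq0$. A causal moving average of $L$ is a strictly stationary process
\begin{equation}\label{cma}
Y_t=\int_{-\infty}^\infty g(t-u)\,dL_u,\quad t\in\R,
\end{equation}
whose \emph{kernel} $g$ is real, square integrable and zero on $(-\infty,0)$. Its transfer function and spectral density are
\[
G(z):=\int_0^\infty e^{-zt}g(t)\,dt,\quad \Re z>0,\qquad f(\omega)=\frac{|G(i\omega)|^2}{2\pi},\quad\omega\in\R .
\]
The process is CARMA$(p,q)$ if $G=b/a$, where $a$ and $b$ are coprime real polynomials of degrees $p>q$ and the zeroes of $a$ have negative real parts.

The spectral density fixes only the modulus of $G$. An even integrable $f>0$ with $\int(1+\omega^2)^{-1}\log f(\omega)\,d\omega>-\infty$ belongs to many kernels. Up to sign, exactly one of them has an outer transfer function (Dym and McKean (1976), Chapter 2). This is the \emph{minimum phase} kernel. In the CARMA case it is the one for which $b$ has no zero with positive real part. We consider spectral densities which, for some $K<\infty$ and $1<\alpha<3$, satisfy
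\begin{equation}\label{spec}
K^{-1}(1+|\omega|)^{-\alpha}\le f(\omega)\le K(1+|\omega|)^{-\alpha},\quad\omega\in\R .
\end{equation}
Kolmogorov's spectrum has $\alpha=5/3$, and the Ornstein--Uhlenbeck process has $\alpha=2$.

Beyond second order, high frequency data are commonly summarised by the structure functions
\[
S_m(\Delta):=E|Y_\Delta-Y_0|^m .
\]
We say that $Y$ has the \emph{scaling function} $\zeta:[2,\infty)\to\R$ if $Y_0$ has finite moments of all orders and $S_m(\Delta)=\Delta^{\zeta(m)+o(1)}$ as $\Delta\downarrow0$, for every $m\ge2$. A Gaussian process satisfying \eqref{spec} has $\zeta(m)=m(\alpha-1)/2$. Turbulent velocities differ from this in two ways (see Frisch (1995)). Their measured exponents are strictly concave in $m$, which is called intermittency. They also obey the four-fifths law, $E(Y_\Delta-Y_0)^3\sim\gamma\Delta$ with $\gamma<0$.

Motivated by turbulence data, Brockwell, Ferrazzano and Kl\"uppelberg (2012) found the second-order structure of a CARMA process sampled at high frequency, and observed that the known formulae for its higher-order properties are hard to use. In Brockwell, Ferrazzano and Kl\"uppelberg (2013) they estimated the minimum phase kernel of \eqref{cma} from wind speed measurements. Intermittency is usually assigned to a dependent driving noise, as in Barndorff-Nielsen and Schmiegel (2009) and Ferrazzano and Kl\"uppelberg (2012). Chevillard et al.\ (2019) combined quadratic exponents with the four-fifths law in a non-linear model built on multiplicative chaos. Recent preprints treat causal multifractal models without skewness (arXiv:2612.23297) and the exponents of one-scale distributions obeying the four-fifths law (arXiv:2612.26698). Deterministic functions with prescribed scaling functions were constructed by Jaffard (2000). For L\'evy-driven moving averages, Basse-O'Connor et al.\ (2017) determined the power variations when the kernel behaves like a power at the origin and is smooth elsewhere. We know of no earlier determination of the scaling laws available to the linear model \eqref{cma} with a given spectrum, or of the CARMA order which they require. These are the two questions answered here.

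Section~\ref{s2} expresses the structure functions in terms of the kernel and derives necessary conditions on $\zeta$. In Section~\ref{s3} we show that the minimum phase kernel leaves no freedom. If $f$ is asymptotic to a multiple of $|\omega|^{-5/3}$, then no L\'evy process gives the four-fifths law, and any non-Gaussian one gives an infinite sixth moment. In Section~\ref{s4} we prove that for general causal kernels the necessary conditions are sufficient, for every $f$ satisfying \eqref{spec} and every non-Gaussian $L$ with all moments finite. The four-fifths law can be added when $\alpha<2$, $\kappa_3\ne0$ and $\zeta(3)\le1$. Section~\ref{s5} determines, up to a factor $R^{o(1)}$, the least order of a CARMA process which has a given non-Gaussian scaling function, and a spectrum as in \eqref{spec}, on the scales between $1/R$ and $1$.

The letters $c$ and $C$ denote positive constants whose values may change. We write $x\asymp y$ if $cy\le x\le Cy$, and $\|\cdot\|_m$ for the norm of $L^m(\R)$.

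\section{The moments of the increments $Y_\Delta-Y_0$}\label{s2}

Put $\nD u:=u-u(\cdot-\Delta)$, so that $Y_\Delta-Y_0=\int\nD g(\Delta-u)\,dL_u$. Under \eqref{spec},
\begin{equation}\label{S2}
S_2(\Delta)=\|\nD g\|_2^2=\int_\R|1-e^{i\Delta\omega}|^2f(\omega)\,d\omega\asymp\Delta^{\alpha-1},\quad0<\Delta\le1 .
\end{equation}
The increment is infinitely divisible, and its L\'evy measure has $m$th absolute moment $\mu_m\|\nD g\|_m^m$. For $m>2$ this gives
\begin{equation}\label{ros}
S_m(\Delta)\asymp\|\nD g\|_2^m+\mu_m\|\nD g\|_m^m ,
\end{equation}
with constants depending only on $m$. Indeed the two sides are finite together (Sato (1999), Theorem 25.3). When they are finite, write the increment as a sum of $n$ centred i.i.d.\ variables $\xi_{n,k}$ and apply the two-sided inequality of Rosenthal (1970). Then use the fact that $nE|\xi_{n,1}|^m$ tends to the $m$th absolute moment of the L\'evy measure (Asmussen and Rosi\'nski (2001), Lemma 3.1). If $S_3(\Delta)<\infty$, the third moment equals the third cumulant, so
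\begin{equation}\label{third}
E(Y_\Delta-Y_0)^3=\kappa_3\int_\R(\nD g(t))^3dt .
\end{equation}

We shall split kernels into frequency bands. Fix an even smooth function $\varphi_0$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $k\ge1$ let $\varphi_k(\omega):=\varphi_0(2^{-k}\omega)-\varphi_0(2^{1-k}\omega)$, which is supported by $2^{k-1}\le|\omega|\le2^{k+1}$. Let $P_k$ be the operator which multiplies Fourier transforms by $\varphi_k$. For $u\in L^2$ and $2\le m\le m'$, Young's convolution inequality gives the standard estimates
\begin{align}
\|\nD u\|_m&\le C\sum_{k\ge0}\min(1,2^k\Delta)\|P_ku\|_m,\label{lp1}\\
\|P_ku\|_m&\le C\|\nD u\|_m\quad\text{if }k\ge1\text{ and }1\le2^k\Delta\le2,\label{lp2}\\
\|P_ku\|_{m'}&\le C2^{k(1/m-1/m')}\|P_ku\|_m.\label{lp3}
\end{align}
For \eqref{lp2}, note that $1/2\le\Delta|\omega|\le4$ on the support of $\varphi_k$, so that $1-e^{-i\Delta\omega}$ is bounded away from zero there.

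\begin{defn}
A function $\zeta:[2,\infty)\to\R$ is \emph{admissible} if it is concave and non-decreasing, $\zeta(2)=\alpha-1$, $\zeta(m)/m$ is non-increasing, and $(\zeta(m)-1)/m$ is non-decreasing.
\end{defn}

\begin{prop}\label{nec}
If $L$ is non-Gaussian, \eqref{spec} holds and $Y$ has the scaling function $\zeta$, then $\zeta$ is admissible.
\end{prop}

\begin{proof}
The value of $\zeta(2)$ comes from \eqref{S2}. By H\"older's inequality $\zeta$ is concave and $\zeta(m)/m$ is non-increasing. Since $S_m(\Delta)\le2^mE|Y_0|^m$ we have $\zeta\ge0$, and a non-negative concave function on $[2,\infty)$ is non-decreasing.

Let $m<m'$ and $s:=(\zeta(m)-1)/m+1/m'$. We must show that $\zeta(m')/m'\ge s$, and may assume $s>0$. By \eqref{ros}, \eqref{lp2} and \eqref{lp3}, $\|P_kg\|_{m'}\le2^{-ks+o(k)}$. Since $s<\zeta(2)/2<1$, it follows from \eqref{lp1} and \eqref{ros} that $S_{m'}(\Delta)^{1/m'}\le\Delta^{s+o(1)}$.
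\end{proof}

\begin{rem}\label{path}
For a single record on $[0,1]$ the structure functions are replaced by the power variations
\begin{equation}\label{V}
V_m(n):=\frac1n\sum_{k=1}^n|Y_{k/n}-Y_{(k-1)/n}|^m .
\end{equation}
Suppose that $Y$ is \emph{any} bounded function for which $V_m(n)=n^{-\zeta(m)+o(1)}$ for all $m\ge2$, with $\zeta(2)=\alpha-1$. Then $\zeta$ is admissible. The last condition in the definition holds because $\ell^m$-norms decrease with $m$, and the others follow as above.
\end{rem}

We shall describe an admissible $\zeta$ by its tangents. Let $m_0:=2$, let $m_1,m_2,\ldots$ enumerate the rationals in $(2,\infty)$, and put
\[
\eta_i:=\zeta'(m_i+),\qquad\delta_i:=\zeta(m_i)-m_i\eta_i,\qquad i\ge0 .
\]
The right derivatives of $\zeta(m)/m$ and $(\zeta(m)-1)/m$ at $m_i$ are $-\delta_i/m_i^2$ and $(1-\delta_i)/m_i^2$. Together with concavity this gives
\begin{equation}\label{lines}
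0\le\eta_i\le\frac{\alpha-1}2<1,\qquad0\le\delta_0\le\delta_i\le1,\qquad\zeta(m)=\inf_{i\ge1}(m\eta_i+\delta_i),\quad m\ge2 .
\end{equation}

\section{The minimum phase kernel}\label{s3}

Under \eqref{spec} the even function $w(\omega):=\frac12\log\big(2\pi(1+\omega^2)^{\alpha/2}f(\omega)\big)$ is bounded. With a suitable choice of sign, the minimum phase kernel has the transfer function
\begin{equation}\label{outer}
G(z)=(1+z)^{-\alpha/2}\exp\Big(\frac1\pi\int_\R\frac{z\,w(\omega)}{z^2+\omega^2}\,d\omega\Big),\quad\Re z>0 .
\end{equation}
It is classical that this kernel delivers its energy earlier than any other with the same spectral density (see Robinson (1962)). The next theorem gives the consequence for the increments. Put
\[
\zeta_*(m):=1+m(\alpha-2)/2 .
\]

\begin{thm}\label{minphase}
Assume \eqref{spec} and let $g$ be the kernel with transfer function \eqref{outer}.

(a) Let $m>2$ and $0<\mu_m<\infty$. If $\zeta_*(m)>0$, then $S_m(\Delta)\asymp\Delta^{\zeta_*(m)}$ for $0<\Delta\le1$. If $\zeta_*(m)\le0$, then $S_m(\Delta)=\infty$ for every $\Delta>0$.

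(b) Suppose that $\alpha>4/3$, $\mu_3<\infty$ and $2\pi|\omega|^\alpha f(\omega)\to\ell^2$ as $|\omega|\to\infty$, where $\ell>0$. Then there is a constant $C_\alpha>0$, depending only on $\alpha$, such that
\[
E(Y_\Delta-Y_0)^3=\kappa_3\big(\ell^3C_\alpha+o(1)\big)\Delta^{(3\alpha-4)/2},\quad\Delta\downarrow0 .
\]
\end{thm}

\begin{proof}
(a) Let $m^*:=m/(m-1)$. If $\zeta_*(m)>0$ then $\alpha m^*/2>1$, and the Hausdorff--Young inequality gives
\begin{equation}\label{HY}
\|\nD g\|_m\le C\Big(\int_\R\min(1,\Delta|\omega|)^{m^*}|\omega|^{-\alpha m^*/2}d\omega\Big)^{1/m^*}=C\Delta^{\zeta_*(m)/m}.
\end{equation}
From \eqref{outer} we have $G(s)\ge cs^{-\alpha/2}$ for $s\ge1$. By H\"older's inequality,
\begin{equation}\label{lap}
c(1-e^{-s\Delta})s^{-\alpha/2}\le\int_0^\infty e^{-st}\nD g(t)\,dt\le s^{-1/m^*}\|\nD g\|_m .
\end{equation}
The choice $s=1/\Delta$ reverses \eqref{HY}. As $\zeta_*(m)<m(\alpha-1)/2$, the first assertion follows from \eqref{S2} and \eqref{ros}.

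If $\nD g\in L^m$ for some $\Delta$, the integral in \eqref{lap} is $o(s^{-1/m^*})$ as $s\to\infty$, since the $L^m$-norm of $\nD g$ on $(0,\epsilon)$ tends to zero with $\epsilon$. This forces $\alpha/2>1/m^*$, that is, $\zeta_*(m)>0$.

(b) The function $u_\Delta(t):=\Delta^{1-\alpha/2}\nD g(\Delta t)$ has Laplace transform $(1-e^{-z})\Delta^{-\alpha/2}G(z/\Delta)$. By \eqref{outer} and dominated convergence this tends to $\ell(1-e^{-z})z^{-\alpha/2}$ for $\Re z>0$. The limit is the transform of $\ell v$, where
\[
v(t):=\frac{t_+^\beta-(t-1)_+^\beta}{\Gamma(\beta+1)},\qquad\beta:=\frac\alpha2-1 .
\]
Dominated convergence also gives $\|u_\Delta\|_2^2=\int|1-e^{i\omega}|^2\Delta^{-\alpha}f(\omega/\Delta)\,d\omega\to\|\ell v\|_2^2$. Hence $u_\Delta\to\ell v$ weakly, and therefore strongly, in $L^2$. Since $\zeta_*(3)>0$, the family $(u_\Delta)$ is bounded in $L^m$ for some $m>3$ by \eqref{HY}, so it converges in $L^3$ too. Now \eqref{third} gives the stated formula with $C_\alpha=\int v^3$.

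If $\beta\ge0$ then $v\ge0$, so $C_\alpha>0$. If $-1/3<\beta<0$, we use $(x-y)^3<x^3-y^3$ for $x>y>0$ to obtain
\[
\Gamma(\beta+1)^3C_\alpha>\int_0^1t^{3\beta}dt-\int_0^\infty\big(t^{3\beta}-(t+1)^{3\beta}\big)dt=0.\qedhere
\]
\end{proof}

\begin{cor}
Let $g$ be minimum phase, let \eqref{spec} hold with $\alpha=5/3$, and suppose that $|\omega|^{5/3}f(\omega)$ has a limit at infinity. If the third moment of $Y_\Delta-Y_0$ exists, it is either zero or of exact order $\Delta^{1/2}$, so the four-fifths law fails for every $L$. If $L$ is non-Gaussian, then $S_6(\Delta)=\infty$, and the kurtosis $S_4(\Delta)/S_2(\Delta)^2$ is either infinite or of exact order $\Delta^{-1}$.
\end{cor}

\begin{rem}
(i) The kurtosis observed in turbulence grows roughly like $\Delta^{-0.1}$. The bound \eqref{HY} holds for every kernel satisfying \eqref{spec}, so the minimum phase model is as intermittent as a moving average can be.

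(ii) A steeper power law above some frequency $R\ge1$ does not change this. Suppose that the lower bound in \eqref{spec} is multiplied by $(1+|\omega|/R)^{-n}$, with $n$ fixed. Then still $G(s)\ge cs^{-\alpha/2}$ for $1\le s\le R$. The first assertion of Theorem~\ref{minphase}(a) therefore holds for $1/R\le\Delta\le1$, uniformly in $R$.
\end{rem}

\section{The kernels with a given spectral density}\label{s4}

We now show that every admissible function occurs. The plan is to build a kernel $h$ with the required higher moments and too small a spectral density, and then to make up the deficit with a kernel which does not affect the exponents. The first lemma carries out the second step. Its iteration is modelled on the construction of inner functions by Aleksandrov (1982).

\begin{lem}\label{complete}
Let $f>0$ be even and integrable, with $\int(1+\omega^2)^{-1}\log f(\omega)\,d\omega>-\infty$. Let $h$ be a kernel whose transfer function satisfies $|H(i\omega)|\le\frac12\sqrt{2\pi f(\omega)}$. Then there is a continuously differentiable kernel $\rho$, with $\|\rho\|_\infty+\|\rho'\|_\infty\le1$, such that $g=h+\rho$ has spectral density $f$.
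\end{lem}

\begin{proof}
Let $U(z):=(1-z)/(1+z)$, so that $U(i\omega)=e^{-2i\arctan\omega}$. For every $F\in L^1(\R)$,
\begin{equation}\label{disp}
\lim_{N\to\infty}\ \sup_{t\in\R}\Big|\int_\R F(\omega)U(i\omega)^Ne^{i\omega t}d\omega\Big|=0 .
\end{equation}
To see this, recall van der Corput's lemma (Stein (1993), Section VIII.1.2). If $\Phi$ is real and smooth with $|\Phi''|\ge\lambda$ on an interval $I$, and $F$ is smooth on $I$, then
\begin{equation}\label{vdc}
\Big|\int_Ie^{i\Phi}F\Big|\le C\lambda^{-1/2}\Big(\sup_I|F|+\int_I|F'|\Big).
\end{equation}
This proves \eqref{disp} for indicators of compact intervals not containing $0$, and their linear span is dense in $L^1$.

In the rest of the proof, moduli, norms and inner products of transfer functions refer to their boundary values in $L^2(d\omega)$. Put $M:=\sqrt{2\pi f}$ and $G_0:=H$. We construct transfer functions $G_n$ such that
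\[
e_n:=M-|G_n|\ge2^{-n-1}M .
\]
Given $G_n$, this inequality ensures that there is a minimum phase transfer function $W_n$ with $|W_n|=e_n/2$. Put
\[
F_n(z):=W_n(z)(1+\epsilon z)^{-2}U(z)^N,\qquad G_{n+1}:=G_n+F_n .
\]
Then $F_n$ is the transfer function of a kernel $\rho_n$, and $e_{n+1}\ge e_n/2$. First choose $\epsilon>0$ so small that $\|F_n\|_2^2\ge\|e_n\|_2^2/8$. The functions $(1+|\omega|)|F_n|$ and $|G_kF_n|$ are integrable. By \eqref{disp} we can therefore choose $N$ so large that
\[
\|\rho_n\|_\infty+\|\rho_n'\|_\infty\le2^{-n-1}\quad\text{and}\quad|\langle G_k,F_n\rangle|\le2^{-n},\quad k=0,\ldots,n .
\]

It follows that $\|G_{n+1}\|_2^2\ge\|G_n\|_2^2+\|e_n\|_2^2/8-2^{1-n}$. Since $\|G_n\|_2\le\|M\|_2$, we conclude that $\|e_n\|_2\to0$, and so $\|G_n\|_2\to\|M\|_2$. For $n>k$,
\[
\|G_n-G_k\|_2^2\le\|G_n\|_2^2-\|G_k\|_2^2+2^{2-k}.
\]
Thus $G_n$ converges in $L^2$ to a function of modulus $M$, and $\rho:=\sum_n\rho_n$ has the stated properties.
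\end{proof}

The kernel $h$ will be a train of pulses with a common skewed shape.

\begin{lem}\label{shape}
There is a smooth function $\psi$, supported by $[0,1]$ and with $\int\psi=0$, for which $T(u):=\int(\nabla_{\!u}\psi)^3$ satisfies $\Lambda:=\int_0^\infty u^{-2}T(u)\,du>0$.
\end{lem}

\begin{proof}
For smooth $\psi$ of compact support, $T(u)=O(u^3)$ near zero, and $T(u)=0$ once $u$ exceeds the diameter of the support. So $\Lambda$ is finite. It is unchanged by dilations of $\psi$.

Let $\psi_\epsilon$ be mollifications of the sawtooth $(1-2t)\mathbf 1_{[0,1]}(t)$, supported by $[0,2]$. Both jumps of the sawtooth are upward. Hence $\nabla_{\!u}\psi_\epsilon\ge-2u$, and $T_\epsilon(u)\ge-Cu^3$ on $(0,2]$ uniformly in $\epsilon$. For the sawtooth itself $T(u)\sim2u$ as $u\downarrow0$. Fatou's lemma now gives $\Lambda_\epsilon\to\infty$, and we take a dilation of $\psi_\epsilon$ with $\epsilon$ small.
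\end{proof}

For each $j\ge1$ consider a finite collection $\mathcal L_j$ of pulses $y_l\psi(\cdot/s_l)$, with heights $y_l\in\R$ and widths $s_l\in(e^{-j-1},e^{-j}]$. We call $j$ their level, number the pulses $l=1,2,\ldots$ level by level, and put
\[
E_j(m):=\sum_{l\in\mathcal L_j}|y_l|^ms_l .
\]
The next lemma places the pulses so that their spectrum is evenly spread. It uses the Salem--Zygmund method for random trigonometric sums.

\begin{lem}\label{place}
Assume \eqref{spec}. Suppose that $\mathcal L_j$ has at most $Ce^{2j}$ members and that $E_j(2)\le Cj^{-2}e^{-j(\alpha-1)}$. Then there are $t_l\in[3l,3l+1]$ and an integer $j_0$ such that
\begin{equation}\label{h}
h(t):=\sum_{j\ge j_0}\sum_{l\in\mathcal L_j}y_l\,\psi\Big(\frac{t-t_l}{s_l}\Big)
\end{equation}
is a kernel with $|H(i\omega)|\le\frac12\sqrt{2\pi f(\omega)}$.
\end{lem}

\begin{proof}
Put $\vartheta_j(\omega):=(1+e^{-j}|\omega|)^{-2}$ and $v_j^2:=\sum_{l\in\mathcal L_j}y_l^2s_l^2$. By the hypotheses and the Cauchy--Schwarz inequality,
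\begin{equation}\label{vj}
v_j\le Cj^{-1}e^{-j\alpha/2},\qquad\sum_{l\in\mathcal L_j}|y_l|s_l\le Ce^jv_j .
\end{equation}
Level $j$ contributes $H_j(\omega):=\sum_{l\in\mathcal L_j}y_ls_l\hat\psi(s_l\omega)e^{-i\omega t_l}$ to $H(i\omega)$. Since $\psi$ is smooth with integral zero, its Fourier transform satisfies
\[
|\hat\psi(x)|\le C\min(|x|,|x|^{-1})(1+|x|)^{-2}.
\]
We claim that the $t_l$ can be chosen so that
\begin{equation}\label{Hj}
|H_j(\omega)|\le Cj^{1/2}v_j\vartheta_j(\omega),\quad\omega\in\R .
\end{equation}

For $|\omega|\ge e^{2j}$ we have $|\hat\psi(s_l\omega)|\le Ce^{-j}\vartheta_j(\omega)$, so \eqref{Hj} follows from \eqref{vj} for any choice of the $t_l$.

For $|\omega|\le e^{2j}$, take the $t_l$ independent and uniform on $[3l,3l+1]$. Then $|Ee^{-i\omega t_l}|\le2/|\omega|$, and hence $|EH_j(\omega)|\le C\vartheta_j(\omega)\sum|y_l|s_l^2\le Cv_j\vartheta_j(\omega)$. Hoeffding's inequality, applied to real and imaginary parts, gives
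\[
P\big(|H_j(\omega)-EH_j(\omega)|>xv_j\vartheta_j(\omega)\big)\le4e^{-cx^2}.
\]
Take $x$ to be a large multiple of $j^{1/2}$. Then, with positive probability, \eqref{Hj} holds at all $O(e^{7j})$ points of a grid of spacing $e^{-5j}$ in $[-e^{2j},e^{2j}]$. The pulses of level $j$ lie in $[0,Ce^{2j}]$, so $|H_j'|\le Ce^{3j}v_j$. Since $\vartheta_j\ge ce^{-2j}$ on this range of frequencies, the bound extends from the grid to the whole range. This proves \eqref{Hj}.

The series \eqref{h} converges in $L^2$ because $\sum_jE_j(2)<\infty$. As $0<\alpha/2<2$,
\[
|H(i\omega)|\le Cj_0^{-1/2}\sum_{j\ge0}e^{-j\alpha/2}\vartheta_j(\omega)\le Cj_0^{-1/2}(1+|\omega|)^{-\alpha/2},
\]
and it remains to take $j_0$ large.
\end{proof}

\begin{thm}\label{main}
Let $f$ be an even measurable function satisfying \eqref{spec}, and let $L$ be non-Gaussian with finite moments of all orders.

(a) A function $\zeta$ is the scaling function of a causal moving average of $L$ with spectral density $f$ if and only if it is admissible.

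(b) For admissible $\zeta$ the kernel can be chosen bounded and continuous, and such that the power variations \eqref{V} satisfy $\log V_m(n)/\log n\to-\zeta(m)$ in probability, for every $m\ge2$.

(c) If moreover $\alpha<2$, $\kappa_3\ne0$ and $\zeta(3)\le1$, then for any $\gamma\neq0$ the kernel in (b) can be chosen so that
\[
E(Y_\Delta-Y_0)^3\sim\gamma\Delta,\quad\Delta\downarrow0 .
\]
\end{thm}

The condition $\zeta(3)\le1$ in (c) is necessary, since $|E(Y_\Delta-Y_0)^3|\le S_3(\Delta)$.

\begin{proof}
Necessity in (a) is Proposition~\ref{nec}. Let $\zeta$ be admissible, with $\eta_i$ and $\delta_i$ as in \eqref{lines}.

\smallskip
\emph{Step 1: the pulses.} For $i=1,\ldots,j$ put
\[
N_{ij}:=\lceil e^{j(1-\delta_i)}\rceil,\qquad y_{ij}:=j^{-2}e^{-j\eta_i}.
\]
Let $\mathcal L_j$ contain $jN_{ij}$ pulses of height $y_{ij}$ and equally many of height $-y_{ij}$, all of width $e^{-j}$. We call these pulses of the first kind. Their contribution to $E_j(m)$ lies between
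\[
j^{-2m}\max_{1\le i\le j}e^{-j(m\eta_i+\delta_i)}\quad\text{and}\quad4j^{2-2m}e^{-j\zeta(m)}.
\]

In case (c) we add pulses of a second kind. Let $\eta:=\zeta'(3+)\in[0,1/3]$ and $n_j:=j+\lceil j^{-6}e^{3j\eta}\rceil$, and define $A\in\R$ by $\kappa_3A^3\Lambda=\gamma$. We add to $\mathcal L_j$ the $n_j$ pulses of height $An_j^{-1/3}$ and widths $e^{-j-r/n_j}$, $r=0,\ldots,n_j-1$. They contribute at most
\[
|A|^mn_j^{1-m/3}e^{-j}=e^{-j(1+(m-3)\eta)+o(j)}
\]
to $E_j(m)$. By concavity and $\zeta(3)\le1$, we have $1+(m-3)\eta\ge\zeta(m)$ for all $m\ge2$. In particular $1-\eta\ge\alpha-1$. As $\alpha<2$, their contribution to $E_j(2)$ is at most
\[
C(j^{1/3}+j^{-2}e^{j\eta})e^{-j}\le Cj^{-2}e^{-j(\alpha-1)}.
\]

In all cases the hypotheses of Lemma~\ref{place} hold, and by \eqref{lines},
\begin{equation}\label{Ej}
E_j(m)=e^{-j\zeta(m)+o(j)},\quad m\ge2 .
\end{equation}
Take $h$ from Lemma~\ref{place} and $g=h+\rho$ from Lemma~\ref{complete}. This kernel has spectral density $f$. It is bounded and continuous, so $Y_0$ has finite moments of all orders.

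\smallskip
\emph{Step 2: the scaling function.} Pulse $l$ is supported by $[3l,3l+2]$. For $\Delta\le1$ the differenced pulses therefore do not overlap. Since $\|\nabla_{\!u}\psi\|_m\asymp\min(1,u)$,
\[
\|\nD h\|_m^m\asymp\sum_{j\ge j_0}E_j(m)\min(1,e^j\Delta)^m=\Delta^{\zeta(m)+o(1)},
\]
where we have used \eqref{Ej} and $0<\zeta(m)<m$. By \eqref{S2} and the bound on $H$, the $L^2$-norms of $\nD g$, $\nD h$ and $\nD\rho$ are all $O(\Delta^{(\alpha-1)/2})$. Also $\|\nD\rho\|_\infty\le\Delta$, so
\[
\|\nD\rho\|_m^m\le C\Delta^{m+\alpha-3}.
\]
For $m>2$ we have $m+\alpha-3>m(\alpha-1)/2\ge\zeta(m)$. Hence $\|\nD g\|_m^m=\Delta^{\zeta(m)+o(1)}$, and (a) follows from \eqref{S2} and \eqref{ros}.

\smallskip
\emph{Step 3: the third moment.} The same bounds give
\[
\Big|\int(\nD g)^3-\int(\nD h)^3\Big|\le C\|\nD\rho\|_\infty\big(\|\nD g\|_2^2+\|\nD h\|_2^2\big)\le C\Delta^\alpha=o(\Delta).
\]
Pulse $l$ contributes $y_l^3s_lT(\Delta/s_l)$ to $\int(\nD h)^3$, so the pulses of the first kind cancel in pairs. With $\chi(x):=e^{-x}T(e^x)$, we obtain in case (c)
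\[
\int(\nD h)^3=A^3\Delta\sum_{j\ge j_0}\frac1{n_j}\sum_{r=0}^{n_j-1}\chi\Big(\log\Delta+j+\frac r{n_j}\Big).
\]
The function $\chi$ is continuous, vanishes for $x\ge0$, and is $O(e^{2x})$ as $x\to-\infty$. The terms with argument below $-x_1$ thus sum to $O(e^{-2x_1})$, uniformly in $\Delta$. The remaining terms form a Riemann sum whose mesh tends to zero with $\Delta$, because $n_j\to\infty$. The double sum therefore tends to $\int\chi=\Lambda$, and (c) follows from \eqref{third}.

\smallskip
\emph{Step 4: a single record.} Let $\Delta=1/n$ and $\bX:=(Y_{k\Delta}-Y_{(k-1)\Delta})_{k=1}^n$. Then $V_m(n)=\Delta|\bX|_m^m$, where $|\cdot|_m$ is the $\ell^m$-norm. Since $EV_m(n)=S_m(\Delta)$, Markov's inequality gives $P(V_m(n)>\Delta^{\zeta(m)-\epsilon})\to0$ for every $\epsilon>0$.

For the lower bound fix $i\ge1$, and define $j$ by $e^{-j}\le\Delta<e^{1-j}$. Let $n$ be so large that $j\ge\max(i,j_0)$. Write $N=N_{ij}$ and $y=y_{ij}$, and consider the corresponding $jN$ pulses of the first kind with height $y$. Choose $x_0>0$ with $\nu(\{|x|>x_0\})>0$. For each of these pulses, let $\bX_l$ be the contribution to $\bX$ of the jumps of $L$ which exceed $x_0$ in modulus and occur in $(-t_l,-t_l+\frac12)$. These intervals are disjoint, so the $\bX_l$ and $\bX-\sum_l\bX_l$ are mutually independent. Primes will denote the same quantities for an independent copy of $L$.

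A jump of size $x$ at time $u\in(-t_l,-t_l+\frac12)$ adds $x\nD g(k\Delta-u)$ to coordinate $k$. For the $k\in\{1,\ldots,n\}$ with $0\le k\Delta-u-t_l<\Delta$ we have
\[
\nD h(k\Delta-u)=y\,\psi\big(e^j(k\Delta-u-t_l)\big).
\]
If $u$ is uniform on its interval, this exceeds $cy$ in modulus with probability at least $c$, because $1\le e^j\Delta<e$. Moreover $|\nD\rho|\le\Delta=o(y)$, since $\eta_i<1$. With a fixed positive probability, $L$ has exactly one jump of the stated size in the interval and its copy has none. Therefore, for large $n$,
\begin{equation}\label{one}
P\big(|\bX_l-\bX_l'|_m\ge cy\big)\ge c .
\end{equation}

Divide the pulses into $j$ groups of $N$, and let $\mathbf W_r$ be the sum of the symmetric vectors $\bX_l-\bX_l'$ over group $r$. For fixed vectors $\mathbf v_l$ and independent symmetric signs $\epsilon_l$, the variable $Z=|\sum_l\epsilon_l\mathbf v_l|_m^m$ satisfies
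\[
EZ\ge\sum_k\Big(\sum_lv_{lk}^2\Big)^{m/2}\ge\sum_l|\mathbf v_l|_m^m .
\]
Khintchine's inequality gives $EZ^2\le C(EZ)^2$, so $P(Z\ge EZ/2)\ge c$ by the Paley--Zygmund inequality. By \eqref{one}, with probability at least $c$, at least $cN$ summands of $\mathbf W_r$ have norm at least $cy$. Conditioning on the summands up to their signs, we find that
\[
P(|\mathbf W_r|_m\ge\tau)\ge c,\qquad\text{where }\tau:=cyN^{1/m}.
\]
With probability tending to one, therefore, at least $cj$ of the independent symmetric vectors $\mathbf W_r$ have norm at least $\tau$.

We now use the theorem of Kleitman (1970); see also Bollob\'as (1986), \S4. If $k$ vectors in a normed space have norm at least $\tau$, then at most $\binom k{\lfloor k/2\rfloor}$ of their $2^k$ signed sums lie in any open ball of radius $\tau$. Conditioning on everything except the signs of the $\mathbf W_r$, we obtain
\[
P(|\bX|_m<\tau/2)^2\le P(|\bX-\bX'|_m<\tau)\le o(1)+Cj^{-1/2}\to0 .
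\]
So $V_m(n)\ge\Delta(\tau/2)^m=\Delta^{m\eta_i+\delta_i+o(1)}$ with probability tending to one. Since $i$ was arbitrary, (b) follows from \eqref{lines}.
\end{proof}

\begin{rem}
(i) Combine part (b) with Remark~\ref{path}. Any scaling function on $[2,\infty)$ with $0<\zeta(2)<2$ which is displayed by a bounded record is also displayed by a causal linear model. The model can be given any spectral density satisfying \eqref{spec} with $\alpha=1+\zeta(2)$, and it can be driven by a compensated Poisson process. Such exponents are therefore not in themselves evidence of stochastic volatility.

(ii) The use of one family of pulses for each tangent of $\zeta$ parallels the wavelet constructions of Jaffard (2000). The idea that a long kernel lets a single noise imitate many independent sources appears, in discrete time, in Bickel and B\"uhlmann (1997).
\end{rem}

\section{The order of a CARMA model}\label{s5}

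Measured power laws extend over a finite range of scales, and on a finite range one may hope to use a CARMA process. We now ask how large its order must be.

\begin{defn}\label{repro}
Let $(Y^R)_{R\ge2}$ be CARMA processes, whose driving L\'evy processes may depend on $R$. The family \emph{reproduces} the admissible function $\zeta$ if the following conditions hold.

(i) For some $K$ independent of $R$, the spectral density of $Y^R$ satisfies the upper bound in \eqref{spec} for all $\omega$ and the lower bound for $|\omega|\le R$.

(ii) For every $m\ge2$ the structure function of $Y^R$ satisfies $S_m(\Delta)=\Delta^{\zeta(m)}R^{o(1)}$ as $R\to\infty$, uniformly for $1/R\le\Delta\le1$.
\end{defn}

Brockwell, Ferrazzano and Kl\"uppelberg (2012) showed that the autoregressive filter of the sampled sequence $Y^\Delta:=(Y_{n\Delta})_{n\in\mathbb Z}$ turns a CARMA$(p,q)$ kernel into a function supported by $[0,p\Delta]$. The following proposition is a counterpart of this fact for ordinary differencing. It rests on the finite rank of the associated Hankel operator, and it makes no assumption on the zeroes of $b$. We write $B$ for the backward shift.

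\begin{prop}\label{rank}
Let $Y$ be a CARMA$(p,q)$ process, $\Delta>0$ and $u:=\nD\nD g$. Let $Q\ge1$ be the ratio of the maximum of the spectral density of $(1-B)^2Y^\Delta$ to its mean over $[-\pi,\pi]$. Then
\[
\|u\|_m\ge2^{-1/2}(4pQ\Delta)^{1/m-1/2}\|u\|_2,\quad m\ge2 .
\]
In particular, if $\mu_4<\infty$, the excess kurtosis of $(1-B)^2Y^\Delta$ is at least $\mu_4/(16pQ\Delta)$.
\end{prop}

\begin{proof}
For $k\ge2$ let $u_k$ be the restriction of $u(\cdot+k\Delta)$ to $(0,\infty)$. Each $u_k$ solves the differential equation $a(d/dt)y=0$, whose solutions form a $p$-dimensional subspace of $L^2(0,\infty)$. For finitely many real numbers $x_k$,
\[
\Big\|\sum_kx_ku_k\Big\|_2^2\le\operatorname{Var}\Big(\sum_kx_k(1-B)^2Y^\Delta_k\Big)\le Q\|u\|_2^2\sum_kx_k^2 .
\]
By duality, $\sum_k\langle u_k,e\rangle^2\le Q\|u\|_2^2$ for every unit vector $e$. Summing over an orthonormal basis of the subspace gives
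\[
\sum_{k\ge2}\|u_k\|_2^2\le pQ\|u\|_2^2 .
\]
The terms $\|u_k\|_2^2=\int_{k\Delta}^\infty u^2$ are non-increasing in $k$. For $k=1+\lceil2pQ\rceil\le4pQ$ we therefore have $\int_0^{k\Delta}u^2\ge\|u\|_2^2/2$. H\"older's inequality on $[0,k\Delta]$ gives the first assertion. The second follows because the excess kurtosis equals $\mu_4\|u\|_4^4/\|u\|_2^4$.
\end{proof}

To attain this bound we use all-pass factors, which spread each frequency band over a prescribed length of time. Fix an integer $J\ge2$. For $\eta,\delta\in[0,1]$ put $\beta:=\eta+(1+\delta)/2$ and $N_j:=\lceil2^{j(1-\delta)}\rceil$, and define
\begin{equation}\label{block}
A_\beta(z):=\frac1{(1+2^{-J}z)^2}\prod_{j=0}^J\frac{1+2^{-j-\beta}z}{1+2^{-j}z},\qquad
G_{\eta,\delta}(z):=A_\beta(z)\prod_{j=0}^J\Big(\frac{1-2^{-j}z}{1+2^{-j}z}\Big)^{N_j}.
\end{equation}
Let $g_{\eta,\delta}$ be the kernel with transfer function $G_{\eta,\delta}$.

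\begin{lem}\label{chirp}
With constants independent of $J$, $k$, $\eta$, $\delta$ and $m\ge2$,
\begin{equation}\label{mod}
|G_{\eta,\delta}(i\omega)|=|A_\beta(i\omega)|\asymp\min(1+|\omega|,2^J)^{-\beta}(1+2^{-J}|\omega|)^{-2},
\end{equation}
\begin{equation}\label{band}
cJ^{-1/2}2^{-k(\eta+\delta/m)}\le\|P_kg_{\eta,\delta}\|_m\le CJ2^{-k(\eta+\delta/m)},\quad1\le k\le J,
\end{equation}
\begin{equation}\label{tail}
\|P_kg_{\eta,\delta}\|_m\le CJ2^{-J(\eta+\delta/m)}2^{-(k-J)/2},\quad k>J .
\end{equation}
\end{lem}

\begin{proof}
Let $x=2^{-j}|\omega|$. The logarithm of the modulus of the $j$th factor in the product defining $A_\beta(i\omega)$ is $O(x^2)$ for $x\le1$, and $-\beta\log2+O(x^{-2})$ for $x>1$. Summation over $j$ gives \eqref{mod}. Logarithmic differentiation gives $|A_\beta'(i\omega)|\le CJ|A_\beta(i\omega)|/|\omega|$.

On the imaginary axis the all-pass factor in \eqref{block} equals $e^{-i\Theta(\omega)}$, where $\Theta(\omega)=2\sum_jN_j\arctan(2^{-j}\omega)$. Thus
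\[
\Theta'(\omega)=\sum_{j=0}^J\frac{2N_j2^{-j}}{1+4^{-j}\omega^2},\qquad
|\Theta''(\omega)|=\sum_{j=0}^J\frac{4N_j8^{-j}|\omega|}{(1+4^{-j}\omega^2)^2}.
\]

Let $1\le k\le J$ and $v:=P_kg_{\eta,\delta}$. On the support of $\varphi_k$, each term of $\Theta'$ is at most $C2^{-k\delta}$, and the term $j=k$ of $|\Theta''|$ is at least $c2^{-k(1+\delta)}$. We apply Plancherel's theorem to the Fourier transform of $v$ and to its derivative, and \eqref{vdc} to the inversion integral. This yields
\[
\|v\|_2\asymp2^{-k(\eta+\delta/2)},\qquad\|tv(t)\|_2\le CJ2^{-k\delta}\|v\|_2,\qquad\|v\|_\infty\le CJ2^{-k\eta}.
\]
Interpolation between the first and third estimates gives the upper bound in \eqref{band}. By the second, at least half of $\int v^2$ comes from $|t|\le CJ2^{-k\delta}$. H\"older's inequality on this interval gives the lower bound.

For $k>J$ the term $j=J$ shows that $|\Theta''|\ge c2^{-J(1+\delta)}8^{-(k-J)}$ on the support of $\varphi_k$, where $|A_\beta|\asymp2^{-J\beta}4^{-(k-J)}$. Hence
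\[
\|v\|_2\le C2^{-J(\eta+\delta/2)}2^{-3(k-J)/2},\qquad\|v\|_\infty\le CJ2^{-J\eta}2^{-(k-J)/2},
\]
and interpolation gives \eqref{tail}.
\end{proof}

\begin{thm}\label{order}
Let $\zeta$ be admissible and different from the Gaussian scaling function $m(\alpha-1)/2$, and put
\[
d:=1-\zeta(2)+2\zeta'(2+)\in[0,1].
\]

(a) In every family of CARMA processes which reproduces $\zeta$, the autoregressive order of $Y^R$ satisfies $p(R)\ge R^{d-o(1)}$.

(b) For every non-Gaussian $L$ with finite moments of all orders, there is a family driven by $L$ which reproduces $\zeta$ and has $p(R)\le CR^d\log R$.
\end{thm}

\begin{proof}
Note that $d=1-\delta_0$ in the notation of \eqref{lines}.

(a) Here $g$ and $\mu_m$ depend on $R$. For $m>2$ put
\[
\lambda(m):=\frac{m\zeta(2)-2\zeta(m)}{m-2}=\zeta(2)-2\,\frac{\zeta(m)-\zeta(2)}{m-2}.
\]
This function is continuous and non-decreasing, and $\lambda(2+)=\delta_0$. By hypothesis it is not identically zero. The infimum of its positive values is therefore $\delta_0$. Fix $m$ with $\lambda(m)>0$ and let $s:=\zeta(m)/m$, so that $0<s<\zeta(2)/2<1$.

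We first show that the driving processes cannot be too close to Gaussian, in the sense that
\begin{equation}\label{mu}
\mu_m\ge R^{-o(1)}.
\end{equation}
By \eqref{ros} and Definition~\ref{repro}(ii),
\begin{equation}\label{up}
\mu_m^{1/m}\|\nD g\|_m\le\Delta^sR^{o(1)},\quad1/R\le\Delta\le1 .
\end{equation}
Let $0<\epsilon<1/2$ and $\Delta=R^{-\epsilon}$. By Definition~\ref{repro}(i), $\|\nD g\|_2\le C\Delta^{\zeta(2)/2}$, so the first term in \eqref{ros} is negligible. Hence
\begin{equation}\label{low}
2\mu_m^{1/m}\|g\|_m\ge\mu_m^{1/m}\|\nD g\|_m\ge R^{-\epsilon s-o(1)}.
\end{equation}
Put $r:=R^{-2\epsilon}$ and $\bar g:=r^{-1}\int_r^{2r}g(\cdot-t)\,dt$. From \eqref{up} we get $\mu_m^{1/m}\|g-\bar g\|_m\le R^{-2\epsilon s+o(1)}$, which is negligible in \eqref{low}. Also $\|\bar g\|_m\le r^{-1/2}\|g\|_2\le CR^\epsilon$. Thus $\mu_m^{1/m}\ge R^{-2\epsilon-o(1)}$, and \eqref{mu} follows since $\epsilon$ is arbitrary.

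Now take $\Delta=1/R$. The spectral density of $(1-B)^2Y^\Delta$ at $\theta\in[-\pi,\pi]$ is
\[
|1-e^{i\theta}|^4\,\Delta^{-1}\sum_{l\in\mathbb Z}f\Big(\frac{\theta+2\pi l}\Delta\Big)\le C\Delta^{\alpha-1}|\theta|^{4-\alpha}.
\]
With $u$ as in Proposition~\ref{rank}, the frequencies $R/2\le\omega\le R$ alone contribute at least $c\Delta^{\alpha-1}$ to $\|u\|_2^2$. So $Q$ is bounded as $R\to\infty$. Since $\|u\|_m\le2\|\nD g\|_m$, the proposition together with \eqref{mu} and \eqref{up} gives
\[
R^{-\zeta(2)/2}\,(p/R)^{1/m-1/2}\le R^{-s+o(1)}.
\]
This rearranges to $p\ge R^{1-\lambda(m)-o(1)}$. Letting $\lambda(m)$ approach $\delta_0$ proves (a).

\smallskip
(b) Let $J:=\lceil\log_2R\rceil+1$. Write $G_i$ and $g_i$ for the transfer function and kernel defined by \eqref{block} with $(\eta,\delta)=(\eta_i,\delta_i)$. We take
\[
G:=G_0+\frac1{4J}\sum_{i=1}^J\xi_iG_i ,
\]
with numbers $\xi_i\in[1,2]$ to be chosen below. Since $\delta_i\ge\delta_0$, all the terms have the common denominator
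\[
(1+2^{-J}z)^2\prod_{j=0}^J(1+2^{-j}z)^{1+\lceil2^{jd}\rceil}.
\]
Thus $G$ is a CARMA transfer function with $p\le CR^d\log R$.

The exponent $\beta_i=\eta_i+(1+\delta_i)/2$ equals $\alpha/2$ for $i=0$, and is at least $\alpha/2$ for all $i$ by \eqref{lines}. As $|A_\beta(i\omega)|$ is non-increasing in $\beta$, we have $|G_i|\le|G_0|$ on the imaginary axis. Hence $\frac12|G_0|\le|G|\le\frac32|G_0|$ there, and \eqref{mod} gives condition (i) of Definition~\ref{repro}. This also gives (ii) for $m=2$.

Let $m>2$. We have $\eta_i+\delta_i/m\ge\zeta(m)/m$ for all $i\geq0$, and $\|P_0g\|_m\le C$ by \eqref{lp3}. Inserting \eqref{band} and \eqref{tail} into \eqref{lp1} gives $\|\nD g\|_m\le CJ\Delta^{\zeta(m)/m}$ for $1/R\le\Delta\le1$. By \eqref{ros}, this is the upper bound in (ii).

For the lower bound we must avoid cancellation between the $g_i$. Take the $\xi_i$ independent and uniform on $[1,2]$. Fix $i,k\in\{1,\ldots,J\}$ and all the weights except $\xi_i$. By the triangle inequality, the set of $\xi_i$ for which
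\[
\|P_kg\|_{m_i}<\frac1{16J^3}\|P_kg_i\|_{m_i}
\]
has diameter at most $1/(2J^2)$. With probability at least $1/2$, none of these $J^2$ events occurs, and we fix such a choice of weights.

Given $\Delta\in[1/R,1]$, there is $k\in\{1,\ldots,J\}$ with $1\le2^k\Delta\le2$. For fixed $i$ and $J\ge i$, we obtain from \eqref{ros}, \eqref{lp2} and \eqref{band} that
\[
S_{m_i}(\Delta)^{1/m_i}\ge c\|P_kg\|_{m_i}\ge cJ^{-4}\Delta^{\zeta(m_i)/m_i}.
\]
Finally $S_m^{1/m}\ge S_{m_i}^{1/m_i}$ whenever $m_i\le m$. Since $\zeta$ is continuous, taking $m_i$ close to $m$ gives the lower bound in (ii).
\end{proof}

\begin{rem}
(i) The transfer function $A_{\alpha/2}$ satisfies Definition~\ref{repro}(i) and has order $O(\log R)$. The polynomial growth in Theorem~\ref{order} is thus caused entirely by the higher moments.

(ii) In the multifractal formalism (Frisch (1995), Chapter 8), $d$ is the dimension of the set of times which carries the variance of the increments. The least order is then, up to $R^{o(1)}$, the number of intervals of length $1/R$ needed to cover that set in unit time. Weak intermittency is therefore the most expensive kind.

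(iii) Table~\ref{tab} gives $d$ for the log-normal exponents and for those of She and L\'ev\^eque (1994). Each is continued along its tangent beyond the stated range, which makes it admissible. Both have $\alpha<2$ and $\zeta(3)=1$, so Theorem~\ref{main}(c) applies to them when $\kappa_3\neq0$.
\end{rem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Model&$\zeta(m)$&Range&$\alpha$&$d$\\
\hline
Log-normal&$m/3-m(m-3)/90$&$2\le m\le9$&1.689&0.956\\
She--L\'ev\^eque&$m/9+2-2(2/3)^{m/3}$&$2\le m\le12$&1.696&0.939\\
\hline
\end{tabular}
\caption{The exponent $d$ in the least CARMA order $R^{d+o(1)}$.}\label{tab}
\end{table}

\section{Conclusions}

For a spectral density satisfying \eqref{spec} and a non-Gaussian driving process with all moments finite, the exponents of order $m\ge2$ of a causal moving average are decided by the phase of its transfer function. The minimum phase kernel, which is the one recovered by second-order methods, gives the extreme exponents $\zeta_*$ and cannot describe turbulence when the noise has independent increments. Other phases give every admissible scaling function, and also the four-fifths law under the conditions of Theorem~\ref{main}(c). Within the CARMA class, a non-Gaussian scaling function on the scales between $1/R$ and $1$ requires order $R^{d+o(1)}$. For the usual turbulence exponents $d$ is close to one, so linear models exist but none of CARMA type is parsimonious.

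These results have three limitations. Moments of order below two are not treated. In Sections~\ref{s4} and~\ref{s5} the absolute moments are matched in their exponents, not in their constants. The bound on the order concerns a single scalar driving process, and says nothing about state space models with several noises.

\end{document}
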